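# Security Allocation in Networked Control Systems under Stealthy Attacks on Multiple Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies where monitors must be placed in an undirected connected network of first-order subsystems when an adversary injects signals of unrestricted energy at up to $k$ vertices. The defender requires that stealthy attacks have a bounded impact on every unattacked vertex. For $k=1$ and sufficiently large self-loop gains, Nguyen, Teixeira, and Medvedev showed that the suitable monitor sets are the dominating sets. We give a characterization for every $k$ and arbitrary fixed positive gains: the impact is bounded for almost all edge weights if, and only if, the monitor set is $k$-dominating, with a convention for vertices of small degree, and has no *bottleneck*. Both properties can be checked in polynomial time. For prescribed weights, a rank condition is necessary and sufficient for suitable gains to exist. Under this condition, we give explicit gains and show that a linear program determines the infimum of the impact over all gains. Finally, for unit weights and $k=1$, domination suffices for almost all positive gains, whereas a guarantee for all gains above a threshold requires, in the worst case, a threshold linear in the maximum degree.

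## I. Introduction

In a networked control system, false data injected at a few subsystems spreads to the others through their couplings. A detector raises an alarm only when a monitored signal is large enough, so an adversary may cause damage while staying below every alarm threshold. The output-to-output gain [2] measures the largest such damage. A first requirement on a sensor placement is that this quantity be finite.

Nguyen, Teixeira, and Medvedev [1, Th. 2] characterized this requirement for a single attack vertex: the monitor vertices must form a dominating set. Their argument first raises the self-loop gains, by an amount that depends on the locations of the invariant zeros, until no finite unstable zero remains [1, Lem. 3]. Attacks on several vertices were left for future work.

Later studies allow several attack vertices under additional restrictions. In [3], [4], the attack energy is bounded, which makes the impact finite for every monitor set. The work [5] considers non-negative attack signals and characterizes the finiteness of a reduced, zero-frequency semidefinite program through Katz-like centrality measures. That program is shown to equal the impact under a sufficient robustness condition. These results do not determine which monitor sets withstand coordinated attacks of arbitrary sign and energy.

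A related line of work concerns attacks that leave the measurements exactly unchanged. Their generic existence is governed by connectivity and vertex separators [6]–[8], and generic invariant zeros of structured systems are described in [9]. Positivity is used in [10] to exclude real unstable zeros. Excluding such attacks does not bound the impact, because a fast signal can be large at a target and small at every monitor. Conversely, stable zeros are compatible with a bounded impact, so the location of the zeros matters as well as their existence.

In this paper, we remove both the single-vertex restriction and the gain tuning from [1, Th. 2]. Our contributions are as follows.

1. For every attack budget $k$ and every fixed positive gain vector, we divide the monitor sets into three graph-theoretic classes (Theorem 2). In the first, the impact is unbounded for all edge weights. In the second, it is bounded for generic weights. In the third, each outcome occurs on a non-empty open set of weights.
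2. For prescribed weights, we give a necessary and sufficient rank condition for the existence of suitable gains. When it holds, we obtain explicit gains, an explicit bound on the impact, and the exact infimum of the impact over all gains (Theorem 1).
3. For unit weights and $k=1$, which is the control law of [1], we prove that domination is necessary and sufficient for generic positive gains, however small (Theorem 3).
4. For unit weights and $k\in\{1,2\}$, we show that our gain threshold, which is linear in the maximum degree, has the optimal order (Proposition 1).

Section II describes the problem and Section III evaluates the impact for prescribed weights. Section IV contains the graph-theoretic characterization, Section V gives examples, and Section VI concludes the paper.

**Notation:** $\mathcal G=(V,E)$ is a simple undirected connected graph with $N\ge2$ vertices, and $\mathcal N_i$ is the set of neighbors of $i$. For $S\subseteq V$, $\mathcal G[S]$ is the induced subgraph and $\partial S$ is the set of vertices outside $S$ with a neighbor in $S$. Subvectors and submatrices are written $x_I$ and $W_{IJ}$, and an empty matrix has rank zero. The vectors $e_i$ and $\mathbf 1$ are the $i$-th unit vector and the all-one vector. We write $\|f\|_T^2=\int_0^T|f(t)|^2dt$, and $\mathcal L_{2e}$ is the space of signals for which this is finite for all $T$. A property holds for *generic* parameters if it holds outside the zero set of a non-zero polynomial, and hence on an open dense set of full measure.

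## II. Problem Description

This section introduces the network, the adversary, and the requirement of the defender.

### A. Networked control system under attacks on multiple vertices

Each edge has a weight $w_{ij}=w_{ji}>0$, and $w_{ij}=0$ for all other pairs. Each vertex has a self-loop gain $\theta_i>0$. Define
$$W=[w_{ij}],\quad \Delta_i=\sum_jw_{ij},\quad \Delta=\max_i\Delta_i,\quad d_i=\theta_i+\Delta_i,\quad \bar L=\operatorname{diag}(d_i)-W.$$
We speak of *unit weights* when every edge has weight one.

The defender selects a non-empty monitor set $M\subseteq V$ with alarm thresholds $\delta_m>0$. The adversary has a budget $1\le k<N$ and selects an attack set $A\subset V$ with $1\le|A|\le k$, which may contain monitor vertices. The network evolves as
$$\dot x=-\bar Lx+\sum_{a\in A}e_a\zeta_a,\qquad x(0)=0,\qquad \zeta_a\in\mathcal L_{2e}. \tag{1}$$
For a given $A$, we write
$$A'=A\setminus M,\qquad M'=M\setminus A,\qquad B=V\setminus(A\cup M).$$

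Two elementary facts are used throughout.

**(F1)** Let $x\in\mathbb C^N$ and $\operatorname{Re}s\ge0$. If $((sI+\bar L)x)_i=0$ and $x_i\ne0$, then $|x_j|>|x_i|$ for some $j\in\mathcal N_i$. This holds because $|s+d_i|>\Delta_i$. Applying it to a largest entry of an eigenvector shows that every principal submatrix of $-\bar L$ is Hurwitz.

**(F2)** The adversary can impose any continuously differentiable trajectory $x_A$ with $x_A(0)=0$. The rows of (1) outside $A$ then determine the other states, and the rows in $A$ determine $\zeta$.

### B. Attack impact and defense cost

The worst-case impact of stealthy attacks on a target $\rho\notin A$ is
$$J_\rho(A,M)=\sup\big\{\|x_\rho\|_T^2:\ T>0,\ \text{(1) holds},\ \|x_m\|_T^2\le\delta_m\ \ \forall m\in M\big\}. \tag{2}$$
The horizon is unrestricted, as in the dissipation inequality used to compute the impact in [1]. Dividing all energies by $T$ does not change (2), since $\zeta$ can be rescaled.

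Following [1], the defender has beliefs $\pi_A(\rho)>0$ about the target and a finite sensor cost $\mathfrak c(|M|)$. The expected impact and the defense cost are
$$Q(A,M)=\sum_{\rho\notin A}\pi_A(\rho)J_\rho(A,M),\qquad R(A,M)=\mathfrak c(|M|)+Q(A,M).$$

**Definition 1 (Admissibility).** The set $M$ is *$k$-admissible* if $Q(A,M)$ and $R(A,M)$ are finite for every attack set with $|A|\le k$. Equivalently, $J_\rho(A,M)<\infty$ for all such $A$ and all $\rho\notin A$. ◁

## III. Evaluating the Worst-Case Impact

In this section the weights are fixed. We identify the two causes of an unbounded impact and then remove one of them by an explicit choice of gains.

### A. Fast attacks and zero dynamics

For $\rho\notin A$, consider the vectors $h\in\mathbb R^{M'}$ satisfying
$$h^\top W_{M'A'}=W_{\rho A'}, \tag{3}$$
and the linear program
$$\lambda_\rho(A,M)=\min\Big\{\sum_{m\in M'}|h_m|\sqrt{\delta_m}:\ \text{(3) holds}\Big\},$$
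with $\min\emptyset=\infty$. Equation (3) is solvable for every $\rho\notin A$ exactly when
$$\operatorname{rank}W_{M'A'}=\operatorname{rank}W_{V\setminus A,\,A'}. \tag{4}$$

**Lemma 1.** For all positive gains, $J_\rho(A,M)\ge\lambda_\rho(A,M)^2$. This also holds if the horizon in (2) is fixed. ◁

*Proof:* See Appendix I. ∎

The attacks behind Lemma 1 are short pulses. Over long horizons, the adversary can also use the following trajectories.

**Definition 2 (Unstable zero dynamics).** A pair $(s,x)\in\mathbb C\times\mathbb C^N$ is an *unstable zero dynamics* of $A$ if $\operatorname{Re}s\ge0$, $x_M=0$, $x_{V\setminus A}\ne0$, and
$$(s+d_i)x_i=\sum_jw_{ij}x_j\qquad\forall i\notin A. \tag{5}$$
Its *support* is $\{i:x_i\neq0\}$. ◁

The next lemma adapts Hautus's criterion for unknown-input observers [11] to the case where only the unattacked states matter.

**Lemma 2.** The impact $J_\rho(A,M)$ is finite for all $\rho\notin A$ if, and only if, (4) holds and $A$ has no unstable zero dynamics. ◁

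*Proof:* See Appendix II. ∎

### B. Explicit gains and bounds

Let $\kappa\in[1,\infty]$ be the larger of $1$ and
$$\max_{|A|\le k}\ \max_{\rho\notin A}\ \min\{\|h\|_1:\ \text{(3) holds}\}.$$
This number does not depend on the gains. It is unchanged when all weights are multiplied by the same positive constant.

**Theorem 1.** Fix the weights. The set $M$ is $k$-admissible for some positive gains if, and only if, (4) holds for all $|A|\le k$. In that case $\kappa<\infty$, and the following hold for all $|A|\le k$ and $\rho\notin A$.

1. If $\theta_{\min}>\kappa\Delta$, then
$$J_\rho(A,M)\le\delta_{\max}\left(\frac{\kappa(\theta_{\max}+\Delta)}{\theta_{\min}-\kappa\Delta}\right)^2. \tag{6}$$
2. For any positive $\theta$, the impact under the gains $\theta+\tau\mathbf 1$ tends to $\lambda_\rho(A,M)^2$ as $\tau\to\infty$. This limit is the infimum of $J_\rho(A,M)$ over all positive gains.
3. For unit weights, $\kappa\le k^{1+k/2}$. ◁

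*Proof:* See Appendix III. ∎

For unit weights, the sufficient gain $k^{1+k/2}\Delta$ depends only on the attack budget and the maximum degree. It does not depend on $N$, and no invariant zero has to be computed.

## IV. Characterizing the Set of Monitor Vertices

We now translate the two conditions of Lemma 2 into properties of the graph.

### A. The rank condition and $k$-dominating sets

**Definition 3 ($k$-dominating set).** The set $M$ is *$k$-dominating* if every $v\notin M$ has at least $\min\{k,|\mathcal N_v|\}$ neighbors in $M$. Equivalently, every unmonitored vertex that has an unmonitored neighbor has at least $k$ neighbors in $M$. ◁

For $k=1$, this is ordinary domination. If all degrees are at least $k$, it is the notion of Fink and Jacobson [12].

Regard the minors of $W_{M,V\setminus M}$ as polynomials in the edge weights. Let $\Omega$ be the set of positive weights at which none of these minors vanishes unless it vanishes identically. The set $\Omega$ is open, generic, and invariant under positive scaling.

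**Lemma 3.**

1. If (4) holds for all $|A|\le k$, then $M$ is $k$-dominating.
2. The converse holds for all weights in $\Omega$, and for all positive weights if $k=1$.
3. For unit weights, (4) holds for all $|A|\le2$ if, and only if, $M$ is $2$-dominating and any distinct $u,v\notin M$ with $\mathcal N_u\cap M=\mathcal N_v\cap M$ satisfy $\mathcal N_u\setminus\{v\}=\mathcal N_v\setminus\{u\}$. ◁

*Proof:* See Appendix IV. ∎

Theorem 1 and Lemma 3 immediately extend the dominating-set condition to several attack vertices when the gains may be tuned.

**Corollary 1.** Suppose that the weights belong to $\Omega$ or that $k=1$. Then $M$ is $k$-admissible for some positive gains if, and only if, it is $k$-dominating. In that case, all gains with $\theta_{\min}>\kappa\Delta$ are suitable. ◁

### B. Arbitrary gains and bottlenecks

Without tuning, unstable zero dynamics must be excluded by the graph itself. The following lemma shows that their supports generically have a small boundary. It is analogous to the separator conditions in [6]–[8]. Here the weights are symmetric and the gains are prescribed, so the diagonal of $\bar L$ cannot be varied independently.

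**Lemma 4.** Fix any positive gains. For generic weights, the support $S$ of every unstable zero dynamics of every attack set $A$ satisfies $|\partial S|\le|A|$. ◁

*Proof:* See Appendix V. ∎

For $C\subseteq M$, let $U_C$ be the union of the connected components $K$ of $\mathcal G[V\setminus M]$ with $\partial K\subseteq C$.

**Definition 4 (Bottleneck).** Let $M$ be $k$-dominating. A set $C\subseteq M$ with $|C|=k$ is a *bottleneck* in the following cases.

- For $k=1$: $\mathcal G[U_C]$ contains a path on four vertices, not necessarily induced.
- For $k\ge2$: $U_C$ contains two adjacent vertices and a third vertex with at least two neighbors in $C$. ◁

We can now state the main result.

**Theorem 2.** Consider the system (1) on an undirected connected graph, with an attack budget $1\le k<N$ and arbitrary fixed positive gains.

1. If $M$ is not $k$-dominating, then it is not $k$-admissible for any positive weights.
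2. If $M$ is $k$-dominating and has no bottleneck, then it is $k$-admissible for generic weights.
3. If $M$ is $k$-dominating and has a bottleneck, then it is $k$-admissible on one non-empty open set of weights and not $k$-admissible on another.

In particular, $M$ is $k$-admissible for almost all weights if, and only if, it is $k$-dominating and has no bottleneck. ◁

*Proof:* Statement 1 follows from Lemmas 2 and 3.

*Statement 2.* Take weights in $\Omega$ for which the conclusion of Lemma 4 holds. By Lemmas 2 and 3, it suffices to exclude unstable zero dynamics. Suppose that $(s,x)$ is one, with attack set $A$ and support $S\subseteq V\setminus M$.

Choose $v\in S\setminus A$. By (F1), $v$ has a neighbor $u\in S$ with $|x_u|>|x_v|$. Hence $v$ has at least $k$ neighbors in $M$, all of which lie in $\partial S$. Since $|\partial S|\le k$, the set $C=\partial S$ consists of exactly $k$ monitor vertices. Thus $S$ is a union of components of $\mathcal G[V\setminus M]$, and $S\subseteq U_C$. Both $u$ and $v$ are adjacent to every vertex of $C$.

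Suppose first that $k\ge2$. Since $C$ is not a bottleneck, each $z\in S\setminus\{u,v\}$ has at most one monitored neighbor. By $k$-domination, $z$ has no unmonitored neighbor, so $z\in A$ by (F1). It follows that $u$ and $v$ are each other's only neighbors in $S$, and (F1) gives $u\in A$. Therefore
$$|A\cap C|+|S\setminus\{u,v\}|\le k-1.$$
Some $m\in C$ is thus neither attacked nor adjacent to $S\setminus\{u,v\}$. The equations (5) at $m$ and $v$ are
$$w_{mu}x_u+w_{mv}x_v=0,\qquad (s+d_v)x_v=w_{uv}x_u.$$
They give $s=-d_v-w_{uv}w_{mv}/w_{mu}<0$, a contradiction.

Suppose next that $k=1$, with $A=\{a\}$ and $C=\{m\}$. By (F1), every component of $\mathcal G[S]$ contains $a$, so $\mathcal G[S]$ is connected and $a\in S$. Every vertex of $S$ is adjacent to $m$, and (5) at $m$ gives
$$\sum_{j\in S}w_{mj}x_j=0. \tag{7}$$
A connected graph without a path on four vertices is a star or a triangle. We treat the two cases in turn.

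For a star with center $c$, normalize $x_c=1$. Each leaf $j\ne a$ has $x_j=w_{jc}/(s+d_j)$, so $\operatorname{Re}x_j>0$ and $|x_j|<1$. If $a\ne c$, then
$$w_{ca}x_a=s+d_c-\sum_{j\in S\setminus\{a,c\}}w_{cj}x_j$$
also has a positive real part. Every term of (7) then has a positive real part, which is impossible.

For a triangle $\{a,i,j\}$, normalize $x_a=1$ and put $p(s)=(s+d_i)(s+d_j)-w_{ij}^2$. This polynomial has positive coefficients. The equations at $i$ and $j$ give
$$p(s)x_i=w_{ia}(s+d_j)+w_{ij}w_{ja},$$
and the same identity with $i$ and $j$ exchanged. Multiplying (7) by $p(s)$ shows that $s$ is a root of a quadratic with positive coefficients. This contradicts $\operatorname{Re}s\ge0$.

*Statement 3.* By formula (11) in Appendix III, $\kappa$ is locally bounded on $\Omega$, because the same index sets can be used at every point of $\Omega$. Choose a non-empty bounded open subset of $\Omega$ on which $\kappa$ is bounded, and scale it by a small positive constant. On the resulting open set, $\theta_{\min}>\kappa\Delta$, so $M$ is $k$-admissible by Theorem 1.

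For the other open set, let $C$ be a bottleneck. We will choose $A'\subset U_C$ and $C'\subseteq C$ of equal size, and put $A=A'\cup(C\setminus C')$ and $D=U_C\setminus A'$. Then $|A|=k$. Whenever $W_{C'A'}$ is invertible, define
$$Z=-\bar L_{DD}-W_{DA'}W_{C'A'}^{-1}W_{C'D}.$$
Given an eigenpair $(s,\xi)$ of $Z$, set $x_D=\xi$, $x_{A'}=-W_{C'A'}^{-1}W_{C'D}\xi$, and $x_i=0$ elsewhere. Then (5) holds on $D\cup C'$ by construction. It holds outside $U_C\cup C$ because $\partial U_C\subseteq C$. By Lemma 2, an eigenvalue of $Z$ with a positive real part therefore rules out admissibility.

The eigenvalues of $Z$ depend continuously on the weights. It suffices to find one such eigenvalue at *non-negative* weights with $W_{C'A'}$ invertible, since it persists at all nearby positive weights. In the two constructions below, all unlisted weights are zero.

For $k\ge2$, let $u,v\in U_C$ be adjacent, and let the third vertex $z$ have distinct neighbors $m_1,m_2\in C$. By $k$-domination, $u$ and $v$ are adjacent to all of $C$. Take $A'=\{u,z\}$, $C'=\{m_1,m_2\}$, and
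$$w_{uv}=w_{vm_2}=w_{zm_1}=w_{zm_2}=1,\qquad w_{um_1}=\varepsilon.$$
The matrix $W_{C'A'}$ is invertible, and $\xi=e_v$ gives $x_z=-1$ and $x_u=1/\varepsilon$. Hence $Z$ has the eigenvalue $1/\varepsilon-\theta_v-2$, which is positive for small $\varepsilon>0$.

For $k=1$, let $a,v_1,v_2,v_3$ be a path in $U_C$. Take $A'=\{a\}$, $C'=C=\{m\}$, and
$$w_{av_1}=w_{v_1v_2}=w_{v_2v_3}=w_{v_3m}=1,\qquad w_{am}=\varepsilon.$$
Then $x_a=-x_{v_3}/\varepsilon$, and $Z$ is block diagonal. With $p_i=s+\theta_{v_i}+2$, its block on $v_1,v_2,v_3$ has the characteristic polynomial
$$p_1p_2p_3-p_1-p_3+1/\varepsilon.$$
As $\varepsilon\to0$, the roots multiplied by $\varepsilon^{1/3}$ converge to the cube roots of $-1$. Two of these have a positive real part. ∎

Well-connected networks have no bottlenecks, which leaves domination as the only condition.

**Corollary 2.** Suppose that $\mathcal G$ is $(k+1)$-connected and $|M|>k$. For any fixed positive gains and generic weights, $M$ is $k$-admissible if, and only if, it is $k$-dominating. ◁

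*Proof:* If $|C|=k$ and $U_C\ne\emptyset$, then $C$ separates $U_C$ from the non-empty set $M\setminus C$. This contradicts $(k+1)$-connectivity. Hence there is no bottleneck, and Theorem 2 applies. ∎

**Remark 1 (Computation).** For the indicator vector $z$ of $M$, $k$-domination consists of the $N$ linear constraints
$$\sum_{j\in\mathcal N_i}z_j\ge\min\{k,|\mathcal N_i|\}(1-z_i),\qquad i\in V.$$
Every bottleneck equals $\mathcal N_v\cap M$ for some $v\notin M$, so there are at most $N$ candidates. The class of $M$ in Theorem 2 can therefore be found in time polynomial in $N$, uniformly in $k$, without enumerating attack sets. ◁

### C. Unit weights and a single attack vertex

Unit weights need not be generic, so they require a separate argument. For $k=1$, it turns out that even a bottleneck is harmless for generic gains.

**Theorem 3.** Suppose that the weights are unit and $k=1$. For generic positive gains, and also for all gains with $\theta_{\min}>\Delta$, the set $M$ is $1$-admissible if, and only if, it is dominating. ◁

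*Proof:* Necessity and the case $\theta_{\min}>\Delta$ follow from Corollary 1, since $\kappa=1$ for a dominating set by Theorem 1. Let $M$ be dominating. By Lemmas 2 and 3, it remains to exclude unstable zero dynamics for generic gains.

Let $(s,x)$ be one, with $A=\{a\}$ and support $S$. By (F1), $a\in S$, and we normalize $x_a=1$. The equations (5) outside $S$ give $W_{V\setminus S,S}\,x_S=0$. By domination, this matrix has no zero column. Let $r\ge1$ be its rank.

Suppose that $r=1$. The non-zero rows of a $0/1$ matrix of rank one coincide, so here they equal $\mathbf 1^\top$. Hence $\mathbf 1^\top x_S=0$. Put $\Lambda=\bar L_{SS}$ and $g=\Lambda\mathbf 1$, which has positive entries. By (5), $(sI+\Lambda)x_S=\beta e_a$, where $\beta\ne0$ by (F1). Multiplying by $\mathbf 1^\top$ gives $g^\top x_S=\beta$. Thus
$$1=g^\top(sI+\Lambda)^{-1}e_a=\int_0^\infty e^{-st}f(t)\,dt,\qquad f(t)=g^\top e^{-\Lambda t}e_a.$$

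The matrix $e^{-\Lambda t}$ is entrywise non-negative. Therefore $f\ge0$, $f(0)>0$, and $\int_0^\infty f=g^\top\Lambda^{-1}e_a=1$. It follows that
$$\int_0^\infty(1-\operatorname{Re}e^{-st})f(t)\,dt=0.$$
The integrand is continuous and non-negative, which forces $s=0$. But then
$$\mathbf 1^\top x_S=\beta\int_0^\infty\mathbf 1^\top e^{-\Lambda t}e_a\,dt\ne0,$$
a contradiction.

Hence $r\ge2$. The vector $x_S$ lies in an affine space of dimension $|S|-r-1\le|S|-3$ determined by $(a,S)$. By (5),
$$\theta_j=-s-\Delta_j+(Wx)_j/x_j,\qquad j\in S\setminus\{a\}.$$
The right-hand sides are $|S|-1$ rational functions of at most $|S|-2$ variables, so they are algebraically dependent. The gains therefore annihilate a non-zero polynomial determined by $(a,S)$. There are finitely many such pairs, which completes the proof. ∎

## V. Examples

We first illustrate Theorem 2 and then show that the gain threshold in Theorem 1 has the right order for $k\in\{1,2\}$.

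### A. The three classes

Take a path of at least four unmonitored vertices, and join each of them to all of $p\ge1$ monitor vertices. For $p<k$, the monitor set is never $k$-admissible. For $p=k$, it is itself a bottleneck, and admissibility depends on the weights. For $p>k$, it is $k$-admissible for any fixed gains and generic weights.

With unit weights and $k\ge2$, it is not $k$-admissible for any $p$ or any gains, because the first two vertices of the path violate statement 3 of Lemma 3. Thus "generic" cannot be replaced by "all" in Theorem 2.

### B. The required size of the gains

**Proposition 1.** Consider unit weights.

1. For arbitrarily large $\Delta$, some graph of maximum degree $\Delta$ has a dominating set that is not $1$-admissible for any uniform gain $\theta_i=\theta_0\le\Delta/160$.
2. For every integer $\Delta\ge6$, some graph of maximum degree $\Delta$ has a monitor set that is $2$-admissible for large gains, but for no gains with $\theta_{\max}\le\Delta-5$. ◁

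*Proof:* *Statement 1.* Let $r=76$ and $q\ge38$. Take a vertex $a$, monitors $m_1,\dots,m_r$, and disjoint groups $P_{\ell,1},P_{\ell,2},P_{\ell,3}$ of $q$ vertices each, for $\ell=1,\dots,r$. For every $\ell$, add the following edges:

- join $a$ to $m_\ell$ and to all of $P_{\ell,1}$;
- join every vertex of $P_{\ell,2}$ to all of $P_{\ell,1}\cup P_{\ell,3}$;
- join $m_\ell$ to all of $P_{\ell,1}\cup P_{\ell,2}\cup\bigcup_{\ell'}P_{\ell',3}$.

The monitors form a dominating set, and $\Delta=78q+1$.

Let $x$ equal $\xi_i$ on every $P_{\ell,i}$, vanish on the monitors, and satisfy $x_a=-q(\xi_1+\xi_2+r\xi_3)$. Then (5) holds at every monitor. For $A=\{a\}$, the remaining equations are
$$\frac{s+\theta_0}{q}\,\xi=\begin{bmatrix}-2-2/q&0&-r\\1&-2-1/q&1\\0&1&-1-r/q\end{bmatrix}\xi.$$
As $q\to\infty$, the characteristic polynomial of this matrix tends to
$$z^3+5z^2+7z+78=(z+6)(z^2-z+13),$$
which has roots of real part $1/2$. Since $78/160<1/2$, for large $q$ there is a solution with $\xi\ne0$ and $\operatorname{Re}s>0$ whenever $\theta_0\le\Delta/160$. Lemma 2 gives the claim.

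*Statement 2.* Let $n=\Delta-2$. Take monitors $m_1,\dots,m_4$ and further vertices $u,v,b_1,\dots,b_n$. Join each $b_i$ to $u,m_1,m_2$, join $u$ to $m_3,m_4$, and join $v$ to all four monitors. The maximum degree is $n+2$. By statement 3 of Lemma 3 and Theorem 1, the monitor set is $2$-admissible for large gains.

If $\theta_{\max}\le n-3$, the equation $\sum_i(s+\theta_{b_i}+3)^{-1}=1$ has a solution $s\ge0$. Then
$$x_u=1,\qquad x_v=-1,\qquad x_{b_i}=(s+\theta_{b_i}+3)^{-1},\qquad x_M=0$$
defines an unstable zero dynamics of $\{u,v\}$. ∎

Statement 1 shows that the dominating-set condition of [1] does need a hypothesis on the gains. Statement 2 shows that, already for $k=2$, generic gains cannot replace large gains when the weights are unit.

## VI. Conclusion

We characterized the monitor sets that bound the impact of stealthy attacks on up to $k$ vertices of an undirected first-order network. For arbitrary fixed positive gains, boundedness for almost all weights is equivalent to $k$-domination without a bottleneck. For prescribed weights and tunable gains, the condition is the rank equality (4), and the best achievable impact is given by a linear program. The generic statements assert finiteness only, and a quantitative bound is proved only above the threshold of Theorem 1. Bounds below this threshold and a classification for directed graphs are left for future work.

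## Appendix I: Proof of Lemma 1

By linear programming duality,
$$\lambda_\rho(A,M)=\sup\big\{W_{\rho A'}\eta:\ |W_{mA'}\eta|\le\sqrt{\delta_m}\ \ \forall m\in M'\big\},$$
including when the value is infinite. By scaling, the supremum is unchanged if the inequalities are made strict. Fix such an $\eta$ and a horizon $T$, and put $b=W_{V\setminus A,A'}\eta$.

Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi^2=1$. Set $\varphi_\varepsilon(t)=\varepsilon^{-1/2}\varphi(t/\varepsilon)$. Using (F2), impose $x_{A'}=\eta\dot\varphi_\varepsilon$ and $x_{A\cap M}=0$. With $\Lambda=\bar L_{V\setminus A,V\setminus A}$, the difference $\xi=x_{V\setminus A}-b\varphi_\varepsilon$ satisfies
$$\dot\xi=-\Lambda\xi-\Lambda b\varphi_\varepsilon,\qquad\xi(0)=0.$$
Since $\int|\varphi_\varepsilon|=O(\sqrt\varepsilon)$, we have $\xi\to0$ uniformly on $[0,T]$. Hence $\|x_i\|_T\to|b_i|$ for every $i\notin A$. The attack is stealthy for small $\varepsilon$, so $J_\rho\ge b_\rho^2$. Taking the supremum over $\eta$ proves the lemma.

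## Appendix II: Proof of Lemma 2

*Necessity.* Condition (4) is necessary by Lemma 1. Suppose that $(s,\bar x)$ is an unstable zero dynamics, normalized so that $\bar x_\rho=1$ for some $\rho\notin A$. Impose
$$x_A(t)=\chi(t)\operatorname{Re}(e^{st}\bar x_A),$$
where $\chi$ is smooth, $\chi(0)=0$, and $\chi(t)=1$ for $t\ge1$. By (5) and (F1), $x(t)-\operatorname{Re}(e^{st}\bar x)$ decays exponentially. All monitor signals thus have finite energy on $[0,\infty)$, whereas $x_\rho$ does not. Scaling the attack by a small constant gives $J_\rho=\infty$.

*Sufficiency.* Only targets in $B$ need to be considered. By (4), $W_{BA'}=HW_{M'A'}$ for some matrix $H$. Let $\Pi$ be the orthogonal projector whose kernel is the range of $W_{M'A'}$, and put
$$F=-\bar L_{BB}-HW_{M'B},\qquad \Gamma=\Pi W_{M'B}.$$
The rows $B$ and $M'$ of (1) give
$$\dot x_B-H\dot x_{M'}=Fx_B+G_1x_M,\qquad \Pi\dot x_{M'}=\Gamma x_B+G_2x_M \tag{8}$$
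for constant matrices $G_1,G_2$.

We claim that $(\Gamma,F)$ is detectable. Otherwise, $Fz=sz$ and $\Gamma z=0$ for some $z\ne0$ and $\operatorname{Re}s\ge0$. Then $W_{M'B}z=-W_{M'A'}\eta$ for some $\eta$, and consequently $sz=-\bar L_{BB}z+W_{BA'}\eta$. Setting $x_B=z$, $x_{A'}=\eta$, and $x_M=0$ yields an unstable zero dynamics, contrary to the hypothesis.

Choose $K$ such that $F+K\Gamma$ is Hurwitz. By (8), the vector $\xi=x_B-(H-K\Pi)x_{M'}$ satisfies
$$\dot\xi=(F+K\Gamma)\xi+G_3x_M,\qquad\xi(0)=0,$$
for a constant matrix $G_3$. Hence $\|x_B\|_T\le\gamma\|x_M\|_T$, with $\gamma$ independent of $T$ and $\zeta$.

## Appendix III: Proof of Theorem 1

Necessity of (4) follows from Lemma 1. Assume (4) for all $|A|\le k$, so that $\kappa<\infty$. Sufficiency will follow from (6).

Fix an attack that is stealthy on $[0,T]$. For $\rho\notin A$ and any solution $h$ of (3), the terms in $x_{A'}$ cancel, and (1) gives
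$$\dot x_\rho+d_\rho x_\rho=\sum_{m\in M'}h_m(\dot x_m+d_mx_m)+\sum_{j\in B\cup M}f_jx_j, \tag{9}$$
where $f_j=w_{\rho j}-\sum_mh_mw_{mj}$. In particular, $\sum_j|f_j|\le\Delta_\rho+\|h\|_1\Delta$.

Put $\bar d=\theta_{\max}+\Delta$ and $\mu=\max_{j\in B\cup M}\|x_j\|_T<\infty$. The causal filter $(s+d_m)/(s+d_\rho)$ has $\mathcal H_\infty$ norm $\max\{1,d_m/d_\rho\}\le\bar d/d_\rho$, and $1/(s+d_\rho)$ has norm $1/d_\rho$. Since $x(0)=0$, (9) implies
$$d_\rho\|x_\rho\|_T\le\bar d\sum_{m\in M'}|h_m|\sqrt{\delta_m}+(\Delta_\rho+\|h\|_1\Delta)\mu. \tag{10}$$

*Statement 1.* If $\mu$ is attained at a monitor, then $\mu^2\le\delta_{\max}$. Otherwise, apply (10) at a maximizing $\rho\in B$ with $\|h\|_1\le\kappa$. This gives
$$(\theta_\rho-\kappa\Delta)\mu\le\kappa\bar d\sqrt{\delta_{\max}}.$$
In both cases, $\mu^2$ is at most the right-hand side of (6).

*Statement 2.* Under the gains $\theta+\tau\mathbf 1$, this bound on $\mu$ stays bounded as $\tau\to\infty$, while $d_\rho\to\infty$ and $\bar d/d_\rho\to1$. Using in (10) a vector $h$ that attains $\lambda_\rho$ gives $\limsup J_\rho\le\lambda_\rho^2$. Lemma 1 gives the matching lower bound for all gains.

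*Statement 3.* Let $W_{IJ}$ be a largest non-singular submatrix of $W_{M'A'}$, of order $r\le k$. If $r=0$, then $h=0$ solves (3). Otherwise, by (4), the rows indexed by $I$ span a space containing $W_{\rho A'}$. For arbitrary weights satisfying (4), a solution of (3) is therefore
$$h_I^\top=W_{\rho J}W_{IJ}^{-1},\qquad h_{M'\setminus I}=0. \tag{11}$$
For unit weights, Cramer's rule expresses each entry of $h_I$ as a ratio of determinants of $r\times r$ matrices with entries in $\{0,1\}$. The denominator is a non-zero integer. By Hadamard's inequality, the numerator has modulus at most $r^{r/2}$. Hence $\|h\|_1\le k^{1+k/2}$.

## Appendix IV: Proof of Lemma 3

*Statement 1.* Suppose that $v\notin M$ has an unmonitored neighbor and fewer than $k$ monitored neighbors. The set $A=\{v\}\cup(\mathcal N_v\cap M)$ has at most $k$ elements. For this set, the two ranks in (4) are $0$ and $1$.

*Statement 2.* For $k=1$, either $A'$ is empty or domination makes both ranks equal to one. Now let $k$ be arbitrary, let $M$ be $k$-dominating, and let the weights belong to $\Omega$.

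If (4) fails, there are $\eta$ and $\rho\in B$ with $W_{M'A'}\eta=0$ and $W_{\rho A'}\eta\ne0$. Choose $v\in A'\cap\mathcal N_\rho$ with $\eta_v\ne0$. The set $I=\mathcal N_v\cap M'$ satisfies
$$|I|\ge k-|A\cap M|\ge|A'|.$$
Take a largest non-singular submatrix of $W_{I,A'\setminus\{v\}}$, possibly the empty one with determinant $1$. Its order is less than $|I|$, so it can be bordered by the column $v$ and a further row $m\in I$.

The variable $w_{mv}$ occurs in exactly one entry of the bordered matrix, and its cofactor is non-zero. The bordered minor is thus a non-zero polynomial and does not vanish on $\Omega$. Consequently, column $v$ of $W_{IA'}$ is not in the span of the other columns. This contradicts $W_{IA'}\eta=0$ and $\eta_v\ne0$.

*Statement 3.* By statement 1, we may assume that $M$ is $2$-dominating. If $A'=\{v\}$ and $v$ has a neighbor in $B$, then it has two monitored neighbors, at most one of which is attacked. Hence (4) holds whenever $|A'|\le1$.

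Let $A=\{u,v\}\subseteq V\setminus M$. The two columns of $W_{MA}$ are non-zero $0/1$ vectors. If they differ, both ranks in (4) equal two. If they coincide, (4) holds exactly when the two columns of $W_{V\setminus A,A}$ coincide, that is, when $\mathcal N_u\setminus\{v\}=\mathcal N_v\setminus\{u\}$.

## Appendix V: Proof of Lemma 4

There are finitely many pairs $(A,S)$. It suffices to fix one with $S\neq\emptyset$ and $|\partial S|>|A|$, and to show that it generically does not occur. Put $P=(S\cup\partial S)\setminus A$, so that $|P|\ge|S|+1$. Consider the polynomial map
$$\Phi:\mathbb C^E\times\mathbb C\times\mathbb C^S\to\mathbb C^P,\qquad \Phi(w,s,x)=\big((sI+\bar L(w))x\big)_P,$$
where $x$ is extended by zero. Fix $j_0\in S$ and define the algebraic set
$$Y=\{\Phi=0,\ x_{j_0}=1\}.$$
After normalization, an unstable zero dynamics with support $S$ at positive weights $w$ gives a point $p=(w,s,x)\in Y$.

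We claim that $D\Phi(p)$ is surjective. Otherwise, $y^\top D\Phi(p)=0$ for some non-zero $y\in\mathbb C^P$. Extend $y$ by zero and write
$$y^\top\Phi=\sum_i(s+\theta_i)y_ix_i+\sum_{\{i,j\}\in E}w_{ij}(y_i-y_j)(x_i-x_j).$$
Differentiating with respect to $w_{ij}$ gives $(y_i-y_j)(x_i-x_j)=0$ on every edge. Each $i\in\partial S$ has a neighbor $j\in S$, and $x_i=0\ne x_j$, so $y_i=y_j$. The largest modulus of an entry of $y$ is therefore attained at some $j\in S$. Differentiating with respect to $x_j$ gives $((sI+\bar L)y)_j=0$, which contradicts (F1). This proves the claim.

The direction $(0,0,x)$ lies in the kernel of $D\Phi(p)$ and changes $x_{j_0}$. Hence the $|P|+1$ equations defining $Y$ have independent differentials at $p$. Near $p$, the set $Y$ is a complex manifold of dimension
$$|E|+1+|S|-(|P|+1)\le|E|-1.$$
Every such point $p$ thus lies on an irreducible component of $Y$ of dimension at most $|E|-1$.

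An algebraic set has finitely many irreducible components, and the Zariski closure of the image of a component under a polynomial map has dimension at most that of the component [13, Ch. 1]. Projecting onto $w$ shows that all weights in question lie in a proper algebraic subset of $\mathbb C^E$. They therefore annihilate a non-zero polynomial, as required.
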